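# The limits of Bernstein racing: instance-wise bounds for U-statistics of order two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed of a racing algorithm is set by the length of its confidence intervals. We study how short these intervals can be when the score is the mean of a bounded U-statistic of order two. For every kernel, distribution, sample size $n\ge4$ and error level $\delta\in[e^{-n},1/8]$, we prove that no distribution-free interval improves on the Bernstein inequality of Giné, Latała and Zinn by more than an absolute constant. This holds even if the interval is designed for the true distribution. An empirical interval of jackknife type attains the bound up to a factor $O(1+v/\log(1/\delta))$, where $v$ is a bracketing entropy of the kernel and is at most $\log K$ on an alphabet of size $K$. With no entropy condition, we determine up to constants the separation radius of goodness-of-fit testing in maximum mean discrepancy, for every bounded feature map and every null distribution. For order three we construct kernels at which every interval loses a power of $K$ against tailored ones.

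**Keywords:** racing algorithms, Bernstein inequalities, U-statistics, jackknife, instance optimality

## 1 Introduction

A race selects the best of several candidates by keeping confidence intervals for their scores and discarding a candidate once it is certainly behind. Maron and Moore [17] built such intervals from Hoeffding's inequality, and Mnih et al. [20] shortened them with empirical Bernstein bounds. Loh and Nowozin [16] extended Bernstein races to nonlinear scores by estimating the variance with the jackknife. Related empirical bounds are due to Peel et al. [22] for U-statistics and to Maurer and Pontil [19] for functions with weak interactions.

These improvements raise the question of where the process ends. For bounded means, Dagum et al. [7] showed that a variance-adaptive stopping rule is optimal up to constants at every distribution. For U-statistics, the empirical bounds above contain a term of order $\log(1/\delta)/n$ times the range of the kernel. When the kernel is sparse or nearly degenerate, this term can be far larger than the error. In that regime it is also unclear whether the U-statistic is the right estimator, since a procedure that knows the kernel might exploit its structure.

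Sharp answers are known in particular cases. Adar [1] gives instance-optimal bounds for the collision probability at a fixed confidence level. Chhor and Carpentier [6] find local rates for testing multinomials, and Diakonikolas et al. [9] find the dependence on $\delta$ in identity testing. Blanchard and Fermanian [3] study the norm of a mean, with empirical upper bounds for Gaussian or bounded data and a lower bound for Gaussian data. Lower bounds in this area usually rest on random perturbations chosen to suit a specific kernel [2], [14], [21].

Our main result is a lower bound for an arbitrary bounded kernel of order two at an arbitrary distribution. It matches every term of the inequality of Giné, Latała and Zinn [11]. We complement it with a fully empirical interval, which is optimal up to constants at each distribution whenever $\log(1/\delta)$ dominates a bracketing entropy of the kernel. We then show that no comparable procedure exists for order three.

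The main difficulty is the Hilbert–Schmidt term of the lower bound. The natural Gaussian perturbation of the distribution need not be a positive measure. We therefore replace the distribution by a sparse random population, with weights adapted to the kernel, and perturb that population through correlated Gaussian signs. A coupling then hides the perturbation inside a sample whose law is exactly the original one.

## 2 Preliminaries

Let $h$ be a known, bounded, symmetric, measurable kernel on $\mathcal X^2$. For signed measures write $h(\nu,\nu')=\iint h\,d\nu\,d\nu'$, and write $Pf=\int f\,dP$. The score of a distribution $P$, and its estimate from i.i.d. data, are
$$\theta(P)=h(P,P),\qquad U_n=\frac1{n(n-1)}\sum_{i\ne j}h(X_i,X_j).$$
Throughout, $n\ge4$, $\delta\in[e^{-n},1/8]$, and
$$L=\log(1/\delta),\qquad t=L/n.$$
The letters $c,C$ denote positive absolute constants, and $\lesssim,\asymp$ hide such constants. Suprema over $\mathcal X$ run over all points, including those outside the support of $P$, and are assumed measurable.

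The Hoeffding decomposition at $P$ is $h(x,y)=\theta(P)+a(x)+a(y)+r(x,y)$, where $a(x)=h(\delta_x-P,P)$ and $r(x,y)=h(\delta_x-P,\delta_y-P)$. Put
$$\sigma=\|a\|_{L^2(P)},\quad b=\sup|a|,\quad S=\|r\|_{L^2(P\otimes P)},\quad B=\sup_x\|r(x,\cdot)\|_{L^2(P)},\quad A=\sup|r|.$$
Let $D$ be the norm of the integral operator with kernel $r$ on $L^2(P)$, and define
$$R=R_{n,L}(P)=\sigma\sqrt t+bt+\frac{S\sqrt L}{n}+Dt+Bt^{3/2}+At^2. \tag{1}$$
Bernstein's inequality for $a$ and the Giné–Latała–Zinn inequality [11] for $r$ give
$$\mathbb P\big(|U_n-\theta(P)|>CR\big)\le\delta/100. \tag{2}$$

It is convenient to group the terms of (1). For a distribution $Q$ and a bounded function $f$, let $\operatorname{osc}(f)=\sup f-\inf f$ and
$$\mathcal V_Q=\{gQ+t(\delta_x-\delta_y):\ Qg=0,\ Qg^2\le t,\ x,y\in\mathcal X\},$$
$$[f]_Q=\sup_{\nu\in\mathcal V_Q}\nu f=\sqrt t\,\operatorname{sd}_Q(f)+t\operatorname{osc}(f).$$
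For two distributions, define
$$\alpha(Q,Q')=[h(Q,\cdot)]_{Q'},\qquad \beta(Q,Q')=\sup_{\nu\in\mathcal V_Q,\ \nu'\in\mathcal V_{Q'}}h(\nu,\nu'),$$
$$S(Q,Q')^2=\iint h(\delta_x-Q,\delta_y-Q')^2\,dQ(x)\,dQ'(y).$$
We omit the arguments when both equal $P$. The functions $a$ and $r$ are centered, and $h=r$ on pairs of measures of total mass zero. Hence
$$\alpha\asymp\sigma\sqrt t+bt,\qquad\beta\asymp Dt+Bt^{3/2}+At^2,\qquad R\asymp\alpha+\beta+S\sqrt L/n. \tag{3}$$

Finally, let $v=v_n(P)$ be the logarithm of the least number of brackets $[l,u]$, with $P(u-l)\le\operatorname{osc}(h)/n$, needed to cover the rows $\{h(x,\cdot):x\in\mathcal X\}$.

*Example 1 (Finite alphabets).* If $|\mathcal X|=K$, then $v\le\log K$ for every kernel.

*Example 2 (Gini impurity).* For $h(x,y)=\mathbb I\{x\ne y\}$ on a countable alphabet, $v\lesssim\log n$. It suffices to give each symbol of mass above $1/(2n)$ its own bracket, and to collect the others into $O(n)$ groups of mass at most $1/n$.

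*Example 3 (Kendall's tau).* For $h(x,y)=\operatorname{sign}\big((x_1-y_1)(x_2-y_2)\big)$, cutting each axis at $O(n)$ quantiles gives $v\lesssim\log n$.

## 3 Results

We compare intervals one distribution at a time, as in Cai et al. [5]. Proofs are given in Section 4.

**Definition 1.** An interval $I$, computed from $n$ observations and possibly randomized, is *honest* if $\mathbb P_Q(\theta(Q)\in I)\ge1-\delta$ for every distribution $Q$ on $\mathcal X$. Its length is denoted by $|I|$.

**Theorem 1.** *For every bounded symmetric kernel of order two, every distribution $P$ and every honest interval $I$,*
$$\mathbb P_P\big(|I|\ge c\,R_{n,L}(P)\big)\ge1/4 .$$

The interval may be designed with full knowledge of $h$ and $P$. By (2), the error of $U_n$ is therefore always within a constant of the best accuracy that any procedure can certify.

To obtain an empirical interval, let $P'$ and $P''$ be the empirical distributions of two disjoint subsamples of size $m=\lfloor n/2\rfloor$, and set
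$$\widehat R=\alpha(P',P'')+\beta(P',P'')+S(P',P'')\sqrt L/n.$$
These are jackknife quantities for the statistic $h(P',P'')$. The standard deviation in $\alpha(P',P'')$ is that of the pseudo-values obtained by deleting one point of the second subsample. The term $S(P',P'')$ is its analog for deleting one point from each subsample. The term $\beta(P',P'')$ combines the spectral norm of the doubly centered kernel matrix with the effect of inserting unseen points.

**Theorem 2.** *For a suitable absolute constant $C_0$, the interval $\widehat I=U_n\pm C_0\widehat R$ is honest for every bounded symmetric kernel of order two. For every $P$, the bound*
$$|\widehat I|\le C\Big(1+\frac{v_n(P)}{L}\Big)R_{n,L}(P)$$
*holds with probability at least $1-\delta$, and also in expectation. Consequently, $\mathbb E_P|\widehat I|\lesssim(1+v/L)\,\mathbb E_P|I|$ for every honest $I$.*

Thus $\widehat I$ is optimal up to constants, simultaneously at all distributions, when $\delta\le1/K$ in Example 1 and when $\delta\le1/n$ in Examples 2 and 3.

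*Remark 1.* The bound $CR$ cannot hold for all kernels. Let $\mathcal X$ consist of the points of $[K]$ together with the subsets $F\subset[K]$ of size $K/2$. Let $h(F,y)=h(y,F)=\pm1$ according to whether $y\in F$, and let $h$ vanish elsewhere. For $P$ uniform on $[K]$, we have $\theta(P)=0$ and $R\le2t^{3/2}$.

Let $P_F$ be uniform on $F$, and let $Q_F=(1-t/4)P_F+(t/4)\delta_F$. Then $\theta(Q_F)\ge3t/8$ and $Q_F^n\ge\sqrt\delta\,P_F^n$. An honest interval therefore contains $\theta(Q_F)$ with $P_F$-probability at least $1-\sqrt\delta$. As $K\to\infty$, the average of the laws $P_F^n$ approaches $P^n$ in total variation. So for large $K$, honest intervals have expected length $\gtrsim t$ at $P$.

We turn to races. Let $n(\Delta,L)$ be the least $n\ge\max(4,L)$ with $R_{n,L}(P)\le\Delta$. By (1),
$$n(\Delta,L)\asymp L+\frac{\sigma^2L}{\Delta^2}+\frac{(b+D)L+S\sqrt L}{\Delta}+L\Big(\frac B\Delta\Big)^{2/3}+L\Big(\frac A\Delta\Big)^{1/2}. \tag{4}$$
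Consider arms with bounded kernels $h_1,\dots,h_M$ of order two and a common sample of size $N\ge4$. Fix $L\ge\log(M^2\log_2(N)/\delta)$. Whenever $n\ge\max(4,L)$ is a power of two, compute $\widehat I$ at error level $e^{-L}$ for each difference $h_i-h_j$ of active arms. Discard arm $j$ if one of these intervals lies above zero.

**Corollary 1.** *(a) Suppose arm $1$ is best, with gaps $\Delta_j>0$, and $v_N(P)\le L$ for each kernel $h_1-h_j$. With probability at least $1-\delta$, arm $1$ is never discarded, and each arm $j$ is discarded within $C\,n(\Delta_j,L)$ observations whenever this number is at most $N$. Here (4) is evaluated for $h_1-h_j$.*

*(b) Let $\delta\le1/8$. Consider a sequential rule which, under every $Q$, stops with an interval missing $\theta(Q)$ with probability at most $\delta$. Suppose that under $P$ it stops at time $T$, and its interval has length at most $2\Delta$ with probability at least $1-\delta$. Then*
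$$n\big(\Delta,\log(1/\delta)\big)\lesssim\mathbb E_PT+\log(1/\delta).$$

*Remark 2.* Part (b) applies to any race that reports a gap to within half its value. It also applies to at least one of the two races of $h$ against the constants $\theta(P)\pm\Delta$, each with error at most $\delta/2$, since their verdicts combine into an interval. We do not claim that naming the winner requires (4) on every instance, because one side can be easier to certify than the other.

For kernel goodness-of-fit testing, no entropy condition is needed. Let $\phi$ be a bounded measurable map into a separable Hilbert space. The squared maximum mean discrepancy between $Q$ and $P$ is $\|Q\phi-P\phi\|^2$.

**Corollary 2.** *Let $P$ be any distribution, and let $\Sigma$ be the covariance operator of $\phi$ under $P$. Let $\epsilon^*$ be the infimum of the $\epsilon$ for which $n$ observations suffice to test $P$ against $\{Q:\|Q\phi-P\phi\|^2>\epsilon\}$ with both error probabilities at most $\delta$. Then*
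$$\epsilon^*\asymp\frac{\sqrt L}{n}\|\Sigma\|_{\rm HS}+\frac Ln\|\Sigma\|_{\rm op}+\frac{L^2}{n^2}\sup_x\|\phi(x)-P\phi\|^2 .$$

On an alphabet of size $K$, Theorem 2 loses at most a factor $O(\log K)$ against tailored intervals. For order three, where $\theta(Q)=\int h\,dQ^{\otimes 3}$, a polynomial loss can be unavoidable.

**Theorem 3.** *Let $\delta=0.05$. For every large $d$ there are a kernel of order three on $2d$ symbols and a family $\mathcal P$ of distributions with the following properties.*

*(a) Every honest interval based on $\lfloor d^{2/3}\rfloor$ observations has expected length at least $c$ at some $P\in\mathcal P$.*

*(b) For every $P\in\mathcal P$ and $m\ge\sqrt d$, some honest interval based on $m$ observations has expected length at most $Cd^{1/4}/\sqrt m$ at $P$.*

With $m=\lceil d^{11/18}\rceil$, the tailored interval gains a factor of order $d^{1/18}$ in both sample size and length.

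## 4 Proofs

### 4.1 Proof of Theorem 1

Suppose $\mathbb P_P(|I|>\omega)\le1/4$. It suffices to show that $R\lesssim\omega$.

We first amplify the guarantees. Take $k$ independent copies of $I$, with $k$ odd, and use the medians of their lower and upper endpoints. The new interval has error at most $(4\delta)^{k/2}\le\delta^{k/6}$. Under $P$, each copy lies within $\omega$ of $\theta(P)$ with probability at least $5/8$, and the new interval has length at most $2\omega$ when a majority do. For constant $k$ we have $R_{kn,kL/6}\asymp R_{n,L}$. We may therefore assume that
$$\mathbb P_P(|I|>\omega)\le p,\qquad n\ge L\ge2/p,\qquad\text{where }p=10^{-8}.$$

Given a finite point process on $\mathcal X$, apply $I$ to $n$ of its points drawn without replacement, and return $\mathbb R$ if there are fewer than $n$. Write $\mathrm{PP}(\mu)$ for the law of the Poisson process with intensity $\mu$. Write $\bar\mu=\mu/\mu(\mathcal X)$, with $\bar\mu=P$ if $\mu=0$. Under $\mathrm{PP}(2n\mu)$, the interval misses $\theta(\bar\mu)$ with probability at most $e^{-L}$.

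Call a random finite measure $\mu$, determined by a random element $Y$, *hidden* if $Y$ can be coupled with $X\sim\mathrm{PP}(2nP)$ so that
$$\mathbb E\,\mathrm{KL}\big(\mathcal L(X\mid Y)\,\|\,\mathrm{PP}(2n\mu)\big)\le pL/2 .$$

**Lemma 1.** *If $\mu$ is hidden, then $\mathbb P(|\theta(\bar\mu)-\theta(P)|>\omega)\le4p$.*

*Proof.* If an event has probability $\pi$ under one law and at most $e^{-L}$ under another, the divergence of the first from the second is at least $\pi L-\log2$. Applying this given $Y$ shows that $I(X)$ misses $\theta(\bar\mu)$ with probability at most $p/2+(\log 2)/L\le p$. Three further events have probability at most $p$ each: that $I(X)$ misses $\theta(P)$, that $X$ has fewer than $n$ points, and that $X$ has enough points but $|I(X)|>\omega$. $\square$

**The terms $\alpha$ and $\beta$.** These follow from two-point comparisons, in the manner of Donoho and Liu [10]. By Lemma 1, every fixed $Q$ with $\mathrm{KL}(P\|Q)\le pt/4$ satisfies $|\theta(Q)-\theta(P)|\le\omega$. Put $s=pt/24$ and
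$$\mathcal W=\{s(\delta_x-P):x\in\mathcal X\}\cup\{gP:\ Pg=0,\ |g|\le\tfrac14,\ Pg^2\le s\}.$$
For $\nu,\nu'\in\mathcal W$, the measure $Q=P+\nu+\nu'$ is a distribution. It dominates $(1+f)P$ for some $f\ge-1/2$ with $-Pf\le2s$ and $Pf^2\le4s$. Hence $\mathrm{KL}(P\|Q)\le-Pf+Pf^2\le6s=pt/4$. The identities
$$2h(\nu,\nu')=\theta(P+\nu+\nu')-\theta(P+\nu)-\theta(P+\nu')+\theta(P),$$
$$2h(P,\nu)=\theta(P+\nu)-\theta(P)-h(\nu,\nu)$$
now show that $|h(\nu,\nu')|$ and $|h(P,\nu)|$ are at most $2\omega$.

Next, $[f]_P\lesssim\sup_{\nu\in\mathcal W}|\nu f|$ for every bounded $f$. To see this, assume $Pf=0$. The point masses show that the supremum is at least $s\sup|f|$, which suffices if $\|f\|_2\le4\sqrt s\sup|f|$. Otherwise $g=\sqrt s f/\|f\|_2$ is admissible, and the supremum is also at least $\sqrt s\|f\|_2$. It follows that $\alpha\lesssim\omega$ and
$$\beta=\sup_{\nu\in\mathcal V_P}[h(\nu,\cdot)]_P\lesssim\sup_{\nu'\in\mathcal W}[h(\cdot,\nu')]_P\lesssim\omega. \tag{5}$$

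By (3), it remains to prove $S\sqrt L/n\lesssim\omega$. We use two lemmas. The first concerns signs of correlated Gaussians, a device familiar from randomized rounding [12]. Let $\Phi$ be the standard normal distribution function, and let $\mathrm{Rad}(g)$ be the law of a sign with mean $g$.

**Lemma 2.** *Let $G\sim N(0,\Gamma)$ with $\Gamma_{ll}\le1$, and let $g_l=2\Phi(G_l)-1$. There is a vector $\varepsilon$ of independent uniform signs, determined by $G$ and independent noise, such that*
$$\mathbb E\,\mathrm{KL}\Big(\mathcal L(\varepsilon\mid G)\,\Big\|\,\bigotimes_l\mathrm{Rad}(g_l)\Big)\le2\sum_{k\ne l}\Gamma_{kl}^2 .$$

*Proof.* Let $Z$ be an independent standard Gaussian vector, and let $\Lambda$ be the diagonal part of $\mathrm{Id}+\Gamma$. The correlation matrix $\Psi=\Lambda^{-1/2}(\mathrm{Id}+\Gamma)\Lambda^{-1/2}$ has eigenvalues $\psi_l\ge1/2$. Set $T=\Lambda^{1/2}\Psi^{-1/2}\Lambda^{-1/2}$. Then $T(G+Z)\sim N(0,\Lambda)$, so its signs $\varepsilon$ are independent and uniform.

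Given $G$, the signs of $G+Z$ have law $\bigotimes_l\mathrm{Rad}(g_l)$. By data processing, the expected divergence is at most
$$\mathbb E\,\mathrm{KL}\big(N(TG,TT^\top)\,\|\,N(G,\mathrm{Id})\big)=\tfrac12\operatorname{tr}\big(\Lambda(\mathrm{Id}-\Psi^{1/2})^2\big)+\operatorname{tr}(T-\mathrm{Id})-\log\det T.$$
The eigenvalues of $T$ are $\psi_l^{-1/2}$. Using $\Lambda\preceq2\,\mathrm{Id}$ and $u-1-\log u\le(u-1)^2/u$, we bound the right side by
$$\sum_l(1-\sqrt{\psi_l})^2(1+\psi_l^{-1/2})\le2\sum_l(1-\psi_l)^2=2\|\Psi-\mathrm{Id}\|_F^2\le2\sum_{k\ne l}\Gamma_{kl}^2.\qquad\square$$

The diagonal of $\Gamma$ costs nothing in this bound, and $G$ keeps its original law. The second lemma supplies a covariance matrix with a prescribed off-diagonal block.

**Lemma 3.** *Let $\mathcal I,\mathcal J$ be disjoint finite sets with positive weights $w_l$. Let $E$ be an $\mathcal I\times\mathcal J$ matrix with*
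$$\sum_jE_{ij}^2\le1\ \text{ for all }i,\qquad\sum_iw_iE_{ij}^2\le w_j\ \text{ for all }j.$$
*There is a positive semidefinite matrix $\Gamma$ on $\mathcal I\cup\mathcal J$ with off-diagonal block $E/2$, diagonal entries at most $1$, and*
$$\sum_{k,l}w_kw_l\Gamma_{kl}^2\le2\sum_{j\in\mathcal J}w_j^2 .$$

*Proof.* Let $H_{ij}=\sqrt{w_iw_j}E_{ij}$, $W=\operatorname{diag}(w_j)_{j\in\mathcal J}$ and $V=(H^\top H)^{1/2}+W$. The matrix
$$\widetilde\Gamma=\begin{pmatrix}HV^{-1}H^\top&H\\H^\top&V\end{pmatrix}$$
is positive semidefinite. The column condition gives $(H^\top H)_{jj}\le w_j^2$. Hence $V_{jj}\le2w_j$, $\|H\|_F\le\|W\|_F$ and $\|V\|_F\le2\|W\|_F$.

Since $V\succeq W$, the row condition gives $(HV^{-1}H^\top)_{ii}\le w_i$. Since $V\succeq(H^\top H)^{1/2}$, we also have $HV^{-1}H^\top\preceq(HH^\top)^{1/2}$, so this block has Frobenius norm at most $\|H\|_F$. Thus $\|\widetilde\Gamma\|_F^2\le7\|W\|_F^2$. Take $\Gamma_{kl}=\widetilde\Gamma_{kl}/(2\sqrt{w_kw_l})$. $\square$

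**The random population.** Assume $S>0$. Put $\kappa=\sqrt{p/48}$, $\gamma=\kappa\sqrt L/n$ and $\Pi=P\otimes P$. For a pair $z=(z^+,z^-)\in\mathcal X^2$, let $\nu_z=(\delta_{z^+}-\delta_{z^-})/2$, and define
$$e(z,z')=\frac{2\gamma}{S}\,h(\nu_z,\nu_{z'}),\qquad w(z)=\gamma^2+\int e(z,z')^2\,d\Pi(z').$$
Expanding $h(\nu_z,\nu_{z'})$ into four orthogonal values of $r$ gives
$$\iint e^2\,d\Pi\,d\Pi=\gamma^2,\qquad\Pi w=2\gamma^2,\qquad|e|\le\frac{2\gamma A}S,\qquad w\le\gamma^2+\frac{4\gamma^2B^2}{S^2}.$$
If $|e|>1$ somewhere, then $S\lesssim\gamma A$, and so $S\sqrt L/n\lesssim At^2$. If $w>\kappa/n$ somewhere, then $S\lesssim\gamma B\sqrt n$, because $\gamma^2\le\kappa/(2n)$, and so $S\sqrt L/n\lesssim Bt^{3/2}$. In both cases (5) finishes the proof. We may thus assume
$$|e|\le1,\qquad w\le\kappa/n\le\gamma. \tag{6}$$

Let $(z_i)_{i\in\mathcal I}$ and $(z_j)_{j\in\mathcal J}$ be independent Poisson processes on $\mathcal X^2$, each with finite intensity $d\Pi/(2w)$. We call their union the population, and write $w_l=w(z_l)$ and $e_{ij}=e(z_i,z_j)$.

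Put $\bar e_{ij}=e_{ij}\mathbb I\{w_i\le w_j\}$. Call $(i,j)$ *good* if
$$\sum_{j'}\bar e_{ij'}^2\le4\qquad\text{and}\qquad\sum_{i'}w_{i'}\bar e_{i'j}^2\le4w_j .$$
By the Mecke formula [15], an expected sum over pairs is computed by inserting $z_i,z_j$ into the processes and integrating against the intensities. By (6), the inserted pair contributes at most $1$ and $w_j$ to the two sums. The other points contribute at most $1/2$ and $w_j/2$ in expectation, where the first bound uses the restriction $w_i\le w_{j'}$. Markov's inequality shows that the inserted pair is good with probability at least $2/3$. As $e$ is symmetric,
$$\mathbb E\sum_{(i,j)\text{ good}}w_iw_j\bar e_{ij}^2\ge\frac23\cdot\frac14\cdot\frac{\gamma^2}2=\frac{\gamma^2}{12}. \tag{7}$$

Apply Lemma 3 with $E_{ij}=\bar e_{ij}/2$ on good pairs and $E_{ij}=0$ elsewhere. Given the population, draw $G\sim N(0,\Gamma)$ and let $g_l=2\Phi(G_l)-1$. Define the positive measure
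$$\mu_g=\sum_lw_l\Big(\frac{1+g_l}2\,\delta_{z_l^+}+\frac{1-g_l}2\,\delta_{z_l^-}\Big).$$
Its mass $\Xi=\sum_lw_l$ does not depend on $g$ and has mean $1$.

**The measure $\mu_g$ is hidden.** Let $Y$ consist of the population and $G$. Mark each index $l$ independently with probability $2nw_l$, which is at most $1$ by (6). The marked pairs form a Poisson process with intensity $2n\Pi$. Given the population and the marks, apply Lemma 2 to the marked coordinates of $G$. Let $X$ consist of the points $z_l^{\varepsilon_l}$ for marked $l$. The signs are independent and uniform given the population and the marks, so $X\sim\mathrm{PP}(2nP)$.

The law $\mathrm{PP}(2n\mu_g)$ arises when each index $l$ emits a $\mathrm{Poisson}(2nw_l)$ number of independent signs with mean $g_l$. We compare the two emission schemes by the chain rule, using
$$\mathrm{KL}\big(\mathrm{Bernoulli}(x)\,\|\,\mathrm{Poisson}(x)\big)=x+(1-x)\log(1-x)\le x^2.$$
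With Lemmas 2 and 3, this bounds the expected divergence by
$$4n^2\,\mathbb E\Big[\sum_lw_l^2+2\sum_{k\ne l}w_kw_l\Gamma_{kl}^2\Big]\le4n^2(2\gamma^2+4\gamma^2)=pL/2.$$
So $\mu_g$ is hidden. The same argument applies to each of the four measures $\mu^{\eta\eta'}$, $\eta,\eta'\in\{\pm1\}$, obtained by multiplying $g$ by $\eta$ on $\mathcal I$ and by $\eta'$ on $\mathcal J$.

**The score moves.** Let $q=\sum_{i,j}w_iw_je_{ij}g_ig_j$. When $\Xi>0$, expanding the quadratic form gives
$$\sum_{\eta,\eta'}\eta\eta'\,\theta(\bar\mu^{\eta\eta'})=\frac{4Sq}{\gamma\,\Xi^2}. \tag{8}$$
Write $\mathbb E_G$ for expectation given the population. Sheppard's formula for Gaussian signs gives
$$\mathbb E_G[g_kg_l]=\frac2\pi\arcsin\frac{\Gamma_{kl}}{\sqrt{(1+\Gamma_{kk})(1+\Gamma_{ll})}} .$$
This has the sign of $\Gamma_{kl}$, and its absolute value lies between $|\Gamma_{kl}|/\pi$ and $|\Gamma_{kl}|$. Since $\Gamma_{ij}=\bar e_{ij}/4$ on good pairs and $\Gamma_{ij}=0$ on the others, (7) yields $\mathbb Eq\ge\gamma^2/(48\pi)$.

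For the second moment, write $q=u_{\mathcal I}^\top\Theta u_{\mathcal J}$, where $u_l=\sqrt{w_l}g_l$ and $\Theta_{ij}=\sqrt{w_iw_j}e_{ij}$. Let $\xi^2=\sum_{j\in\mathcal J}w_j^2$. The centered vectors $u$ and $(\sqrt{w_l}G_l)_l$ both have covariance matrices of Frobenius norm at most $\sqrt2\xi$. In particular, $|\mathbb E_Gq|\le\sqrt2\xi\|\Theta\|_F$. Each $u_l$ is a $1$-Lipschitz function of $\sqrt{w_l}G_l$, so the Gaussian Poincaré inequality gives
$$\operatorname{Var}_Gq\le\sqrt2\,\xi\;\mathbb E_G\big[\|\Theta u_{\mathcal J}\|^2+\|\Theta^\top u_{\mathcal I}\|^2\big]\le4\xi^2\|\Theta\|_F^2 .$$
Now $\mathbb E\xi^2=\gamma^2$ and $\mathbb E\|\Theta\|_F^2=\gamma^2/4$. By the Mecke formula and (6),
$$\mathbb Eq^2\le6\,\mathbb E\big[\xi^2\|\Theta\|_F^2\big]\le6(\gamma^2+\sup w^2)\,\gamma^2/4\le3\gamma^4 .$$

By Cauchy–Schwarz, $\mathbb P(q\ge\mathbb Eq/2)\ge(\mathbb Eq)^2/(4\,\mathbb Eq^2)\ge10^{-6}$. Also $\Xi\le1/p$ except with probability $p$. By Lemma 1, the left side of (8) is at most $4\omega$ except with probability $16p$. Since $17p<10^{-6}$, these three events intersect. On their intersection, (8) gives $\gamma S\lesssim\omega$, which completes the proof. $\square$

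### 4.2 Proof of Theorem 2

Each concentration inequality below is applied with failure probability $\delta/100$. This affects only constants, and the total failure probability stays below $\delta$.

We use Talagrand's inequality in the following form [4, Chapter 12]. For a countable class of functions with $|f|\le c_1$ and $\operatorname{Var}_Pf\le c_2^2$, the variable $Z=\sup_f|P'f-Pf|$ satisfies $Z\lesssim\mathbb EZ+c_2\sqrt t+c_1t$.

**Lemma 4.** *Let $F$ be a bounded measurable map into a separable Hilbert space, and let $\operatorname{sd}_Q(F)^2=Q\|F-QF\|^2$. Put $B_F=\sup\|F\|$, $S_F^2=P\|F\|^2$ and $D_F^2=\|P(F\otimes F)\|_{\rm op}$. Each of the bounds*
$$|\operatorname{sd}_{P'}(F)-\operatorname{sd}_P(F)|\lesssim\sqrt t\,\operatorname{diam}F(\mathcal X), \tag{9}$$
$$t^{-1/2}\|P'F-PF\|+\|P'(F\otimes F)\|_{\rm op}^{1/2}\lesssim D_F+B_F\sqrt t+S_F/\sqrt L \tag{10}$$
*holds with probability at least $1-\delta/100$. Moreover,*
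$$\mathbb E\|P'(F\otimes F)\|_{\rm op}\le D_F^2+B_FS_F/\sqrt m. \tag{11}$$

*Proof.* The scalar case of (9) is in [18]. In general, let $\varrho$ be the diameter. The unbiased sample variance is a U-statistic with kernel $\|F(x)-F(y)\|^2/2$. This kernel is bounded by $\varrho^2$ and has variance at most $\varrho^2\operatorname{sd}_P(F)^2$. By Hoeffding's blocking argument [13], Bernstein's inequality applies and gives an error $\lesssim\varrho\operatorname{sd}_P(F)\sqrt t+\varrho^2t$. Taking square roots proves (9).

For the other claims, note that
$$\mathbb E\|P'F-PF\|\le S_F/\sqrt m,\qquad\mathbb E\|(P'-P)(F\otimes F)\|_{\rm HS}\le B_FS_F/\sqrt m.$$
The second bound gives (11). Now apply Talagrand's inequality to the classes $\langle F,u\rangle$ and $\langle F,u\rangle^2$ over unit vectors $u$. Their standard deviations are at most $D_F$ and $B_FD_F$. Since $B_FS_F/\sqrt n=(B_F\sqrt t)(S_F/\sqrt L)$, we obtain (10). $\square$

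**Coverage.** By (9), $[f]_{P'}\asymp[f]_P$ for any fixed $f$. The same holds for $P''$ when $f$ depends on the first subsample.

Choose $\nu'\in\mathcal V_P$ with $[h(\cdot,\nu')]_P\ge\beta/2$. Then $\beta(P',P)\ge[h(\cdot,\nu')]_{P'}\gtrsim\beta$. Given the first subsample, the same argument in the other variable yields
$$\beta\lesssim\beta(P',P)\lesssim\beta(P',P''). \tag{12}$$
Next choose $\nu\in\mathcal V_P$ with $h(P,\nu)\ge\alpha/2$. Bernstein's inequality gives $|h(P'-P,\nu)|\lesssim[h(\cdot,\nu)]_P\le\beta$. Hence
$$\alpha\lesssim\alpha(P',P)+\beta,\qquad\alpha(P',P)\asymp\alpha(P',P''). \tag{13}$$
Finally, apply (9) to $x\mapsto h(x,\cdot)$, with values in $L^2(P)$ modulo constants. Its range has diameter at most $\beta t^{-3/2}$. Given the first subsample, apply (9) for $P''$ to $y\mapsto h(\cdot,y)$, with values in $L^2(P')$ modulo constants. Its range has diameter at most $\beta(P',P)t^{-3/2}$. Together these give
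$$|S(P',P'')-S|\,\sqrt L/n\lesssim\beta+\beta(P',P). \tag{14}$$
By (3) and (12)–(14), $R\lesssim\widehat R$. Coverage follows from (2).

**Length.** Put $\tau=(L+v)/n$ and $R'=(1+v/L)R$. Let $B_Q=\sup_x\|r(x,\cdot)\|_{L^2(Q)}$, and let $D(Q,Q')$ be the operator norm of $r$ between $L^2(Q')$ and $L^2(Q)$.

Choose one row $h(x_0,\cdot)$ from each bracket $[l,u]$, and let $f_0=\min(u-l,\operatorname{osc}(h))$. Bernstein's inequality and a union bound give, for all brackets at once,
$$|P'r(x_0,\cdot)|\lesssim B\sqrt\tau+A\tau,\qquad P'r(x_0,\cdot)^2\lesssim B^2+A^2\tau,\qquad P'f_0\lesssim\operatorname{osc}(h)\,\tau,$$
and likewise for $P''$. For any other row in the bracket, $r(x,\cdot)-r(x_0,\cdot)=f-Pf$ with $|f|\le f_0$. Since $\operatorname{osc}(h)\le4b+2A$, we have $t^2\operatorname{osc}(h)\lesssim R$. Therefore
$$t\sup_x|P'r(x,\cdot)|+t^{3/2}(B_{P'}+B_{P''})\lesssim R'. \tag{15}$$

Applying (10) to $F(x)=r(x,\cdot)\in L^2(P)$ gives
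$$\sqrt t\,\|P'F\|+tD(P',P)\lesssim R. \tag{16}$$
Given the first subsample, consider $y\mapsto r(\cdot,y)\in L^2(P')$. Its parameters in Lemma 4 are $B_{P'}$, $(P'\|F\|^2)^{1/2}$ and $D(P',P)$. The second is $\lesssim S+B\sqrt t$ by Bernstein's inequality. So (10) for $P''$ gives $tD(P',P'')\lesssim R'$.

The definition of $\beta$ implies
$$\beta(Q,Q')\le tD(Q,Q')+2t^{3/2}(B_Q+B_{Q'})+4At^2 .$$
Thus $\beta(P',P)+\beta(P',P'')\lesssim R'$, and (14) gives $S(P',P'')\sqrt L/n\lesssim R'$. By (13), (15) and (16),
$$\alpha(P',P'')\lesssim\alpha+[h(P'-P,\cdot)]_P\le\alpha+\sqrt t\,\|P'F\|+2t\sup_x|P'r(x,\cdot)|\lesssim R'.$$
Hence $\widehat R\lesssim R'$.

For the expectation, note that $\widehat R$ increases with $L$, and that $R_{n,s}\le(s/L)^2R_{n,L}$ for $s\ge L$. So
$$\mathbb P\big(\widehat R>C(s/L)^2R'\big)\le e^{-s}\qquad\text{for }L\le s\le n.$$
For $s>n$ this probability is zero, because $\widehat R\lesssim\operatorname{osc}(h)\lesssim R_{n,n}$. Integration gives $\mathbb E\widehat R\lesssim R'$. The comparison with other intervals follows from Theorem 1. $\square$

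### 4.3 Proof of Corollary 1

Both parts use the inequality $R_{kn,L}\le R_{n,L}/\sqrt k$ for $k\ge1$.

(a) There are at most $\log_2N$ rounds. By a union bound, with probability at least $1-\delta$ all intervals cover, and the interval for each $h_1-h_j$ has length at most $CR_{n,L}$ in every round. On this event arm $1$ stays active, and arm $j$ is discarded as soon as $CR_{n,L}<\Delta_j$.

(b) Let $L=\log(1/\delta)$ and $n=\lceil4+L+16\,\mathbb E_PT\rceil$. Return the interval of the rule if $T\le n$, and $\mathbb R$ otherwise. This interval is honest. Under $P$, its length exceeds $2\Delta$ with probability at most $1/8+1/16<1/4$. Theorem 1 gives $R_{n,L}\lesssim\Delta$, and so $n(\Delta,L)\lesssim n$. $\square$

### 4.4 Proof of Corollary 2

Center $\phi$ so that $P\phi=0$, and let $h(x,y)=\langle\phi(x),\phi(y)\rangle$. Then $\theta(Q)=\|Q\phi\|^2$ and $A=\sup\|\phi\|^2$. Write $D_Q$ and $S_Q$ for the operator and Hilbert–Schmidt norms of the covariance of $\phi$ under $Q$. These are the parameters $D$ and $S$ at $Q$. Put
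$$\mathcal E_Q=S_Q\sqrt L/n+D_Qt+At^2 .$$
We must show that $\epsilon^*\asymp\mathcal E_P$.

A test yields an honest interval: return $[0,\epsilon]$ if it accepts, and $[0,\infty)$ otherwise. Theorem 1 then gives $\epsilon^*\gtrsim\mathcal E_P$.

For the upper bound, let $\widehat D=\|P'(\phi\otimes\phi)\|_{\rm op}$ and
$$Z=|U_n|+t\widehat D+S(P',P'')\sqrt L/n+At^2.$$
Suppose the data come from $Q$. By Cauchy–Schwarz, the parameters $\sigma^2,b^2,B^2$ at $Q$ are at most $D_Q\theta(Q)$, $4A\theta(Q)$ and $4AD_Q$, and the supremum of $|r|$ at $Q$ is at most $4A$. Thus $R_{n,L}(Q)\lesssim\sqrt{\theta(Q)\mathcal E_Q}+\mathcal E_Q$, and (2) gives $\theta(Q)\lesssim|U_n|+\mathcal E_Q$.

Bernstein's inequality along a top eigenvector of $Q(\phi\otimes\phi)$ gives $D_Q\lesssim\widehat D+At$. The two maps used for (14) have diameters at most $2\sqrt{AD_Q}$ and $2\sqrt{A\widehat D}$, so
$$|S(P',P'')-S_Q|\,\sqrt L/n\lesssim At^2+tD_Q+t\widehat D. \tag{17}$$
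Hence $\theta(Q)\lesssim Z$ with probability at least $1-\delta$.

It remains to show that $Z\le C\mathcal E_P$ with probability at least $1-\delta$ under $P$. The test that rejects when $Z>C\mathcal E_P$ then has the required errors. By (2) and (17), it suffices to bound $t\widehat D$.

Let $\lambda=\mathbb E\widehat D$, so that $\lambda\ge D$. The quantity $m\widehat D$ is the spectral norm of the Gram matrix of the first subsample. Its diagonal entries are at most $A$. By decoupling [8, Theorem 3.1.1], the expected norm of its off-diagonal part is at most a constant times that of the matrix with an independent sample in the second argument. Therefore
$$\lambda\lesssim A/m+\mathbb ED(P',P'').$$
Apply (11) to the two maps used in and after (16). Since $B^2\le A\lambda$ and $\mathbb EB_{P'}^2\le A\lambda$, Cauchy–Schwarz gives
$$\mathbb ED(P',P'')^2\le D^2+2S\sqrt{A\lambda/m}.$$
It follows that $\lambda\lesssim At+D+(\lambda At)^{1/4}(S/\sqrt L)^{1/2}$, and Young's inequality yields $\lambda\lesssim At+D+S/\sqrt L$. Finally, Talagrand's inequality for the functions $\langle\phi,u\rangle^2$ gives $\widehat D\lesssim\lambda+\sqrt{ADt}+At$. Hence $t\widehat D\lesssim\mathcal E_P$. $\square$

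### 4.5 Proof of Theorem 3

Let $\mathcal X=[d]\times\{\pm1\}$, and define $u(Q)\in\mathbb R^d$ by $u(Q)_i=\sqrt d\,\big(Q(i,1)-Q(i,-1)\big)$. For a tensor $T\in\mathbb R^{d\times d\times d}$, the score
$$\theta(Q)=d^{-1/2}\langle T,u(Q)^{\otimes3}\rangle$$
is the mean of a symmetric kernel of order three. For $s\in\{\pm1\}^d$, let $P_s$ be uniform on the points $(i,s_i)$. Then $u_s=u(P_s)=s/\sqrt d$ is a unit vector. Let $\mathcal P=\{P_s\}$.

(a) Draw $s$ uniformly, and draw a sample $X$ of size $n=\lfloor d^{2/3}\rfloor$ from $P_s$. In the *null* model, $T$ has standard Gaussian entries, independent of each other and of $(s,X)$. In the *planted* model, we add $\kappa\sqrt d\,u_s^{\otimes3}$ to this tensor, where $\kappa$ is a small constant.

The likelihood ratio of $(T,X)$ has null second moment $\mathbb E\exp(\kappa^2d\langle u_s,u_{s'}\rangle^3)$, where $s,s'$ are independent posterior draws given $X$. They agree on the at most $n$ observed coordinates, and are independent and uniform elsewhere. So $|\langle u_s,u_{s'}\rangle|\le n/d+|\zeta|$, where $d\zeta$ is a sum of at most $d$ independent signs. Hence $\langle u_s,u_{s'}\rangle^3\le4/d+4\zeta^2$, and the second moment is at most $e^{4\kappa^2}(1-8\kappa^2)^{-1/2}$.

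Fix $\kappa$ so that the two laws of $(T,X)$ are within $0.001$ in total variation. The following facts then hold in the planted model.

- The expected total variation distance between $\mathcal L(X\mid T)$ and the uniform mixture of the laws $P_s^n$ is at most $0.002$.
- As $d\to\infty$, $\theta(P_s)\to\kappa$ in probability, while $\theta(P_{s''})\to0$ in probability for an independent uniform $s''$.
- With probability tending to one, $|\langle T,x\otimes y\otimes z\rangle|\le C\sqrt d$ for all unit vectors $x,y,z$. This follows from a union bound over a net.

By Markov's inequality, for large $d$ we can fix a tensor $T$ that satisfies the last bound and for which three quantities are each at most $0.01$. They are the total variation distance above, the planted probability given $T$ that $\theta(P_s)<2\kappa/3$, and the fraction of all $s$ with $\theta(P_s)>\kappa/3$.

Let $I$ be honest for this $T$. Under $\mathcal L(X\mid T)$, its upper endpoint is at least $2\kappa/3$ with probability at least $0.94$. Under the uniform mixture, this probability is therefore at least $0.93$, while the lower endpoint is at most $\kappa/3$ with probability at least $0.94$. So $|I|\ge\kappa/3$ with probability at least $0.87$ under some $P_s$.

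(b) Fix $P=P_s$, and let $\epsilon^2=1/(m\sqrt d)$, so that $1/m\le\epsilon\le d^{-1/2}$. Let $W$ be the U-statistic of the $m$ observations with kernel $\langle\delta_x-P,\delta_y-P\rangle_{\ell^2}$. Under $Q$ it has mean $\Delta^2$, where $\Delta=\|Q-P\|_2$. Since $\|Q\|_\infty\le\|Q\|_2\le d^{-1/2}+\Delta$, the Hoeffding decomposition gives
$$\operatorname{Var}_QW\lesssim\frac{\|Q\|_\infty\Delta^2}m+\frac{\|Q\|_2^2}{m^2}\le\Delta^2(\epsilon^2+\epsilon\Delta)+(\epsilon^2+\epsilon\Delta)^2 .$$
If $\Delta\ge C_1\epsilon$ for a large constant $C_1$, Chebyshev's inequality gives $W\ge\Delta^2/2$ with probability at least $0.95$. So $\widehat\Delta=\max(2W,C_1^2\epsilon^2)^{1/2}$ is an upper confidence bound for $\Delta$ under every $Q$.

Put $\widehat\rho=\sqrt{2d}\,\widehat\Delta$. We have $\|u(Q)-u_s\|\le\sqrt{2d}\,\Delta$, so the bound on $T$ shows that
$$\theta(P)\pm C\big((1+\widehat\rho)^3-1\big)$$
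is honest. Under $P$, the variance bound gives $\mathbb E\widehat\rho^{\,4}\lesssim(\sqrt d\,\epsilon)^4$. Since $\sqrt d\,\epsilon=d^{1/4}/\sqrt m\le1$, the expected length is $\lesssim d^{1/4}/\sqrt m$. $\square$

## 5 A worked comparison

Consider the Gini impurity on $K\ge2$ classes at the uniform distribution. Here
$$\sigma=b=0,\qquad S\asymp B\asymp K^{-1/2},\qquad D=1/K,\qquad A\asymp1.$$
Suppose $\log K\le L\le K$, and that we want an interval of length $K^{-2}$. Table 1 lists the orders of the sample sizes required.

| Interval | Observations |
|---|---|
| Hoeffding | $K^4L$ |
| Empirical Bernstein with a range term $L/n$ | at least $K^2L$ |
| Theorem 2 | $K^{3/2}\sqrt L$ |
| Any honest interval (Theorem 1) | at least $K^{3/2}\sqrt L$ |

**Table 1.** Sample sizes for the Gini impurity at the uniform distribution.

The last two rows come from the Hilbert–Schmidt term. Every $Q$ with $\mathrm{KL}(P\|Q)\le t$ satisfies $|\theta(Q)-\theta(P)|\lesssim t/K+t^2$, so the two-point comparisons of Section 4.1 give only $KL$.

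## 6 Conclusion

For bounded U-statistics of order two, the Bernstein radius (1) is a lower bound on every honest interval at every distribution. An interval of jackknife type attains it when the bracketing entropy of the kernel is $O(\log(1/\delta))$, and kernel goodness-of-fit tests attain it with no such condition. For order three, a procedure that is nearly best at all distributions need not exist.

Our bounds count observations. We have not optimized the constants or addressed the cost of the suprema over $\mathcal X$ in $\widehat R$. The one-sided analog of Theorem 1, which would describe races that only name a winner, remains open.

## References

1. Adar, T.: Instance-optimal estimation of L2-norm. arXiv:2602.21937 (2026)
2. Bickel, P.J., Ritov, Y.: Estimating integrated squared density derivatives: sharp best order of convergence estimates. Sankhyā A 50, 381–393 (1988)
3. Blanchard, G., Fermanian, J.-B.: Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730 (2021)
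4. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
5. Cai, T.T., Low, M.G., Xia, Y.: Adaptive confidence intervals for regression functions under shape constraints. Annals of Statistics 41, 722–750 (2013)
6. Chhor, J., Carpentier, A.: Sharp local minimax rates for goodness-of-fit testing in multivariate binomial and Poisson families and in multinomials. Mathematical Statistics and Learning 5 (2022)
7. Dagum, P., Karp, R., Luby, M., Ross, S.: An optimal algorithm for Monte Carlo estimation. SIAM Journal on Computing 29, 1484–1496 (2000)
8. de la Peña, V.H., Giné, E.: Decoupling: From Dependence to Independence. Springer (1999)
9. Diakonikolas, I., Gouleakis, T., Peebles, J., Price, E.: Sample-optimal identity testing with high probability. ICALP (2018)
10. Donoho, D.L., Liu, R.C.: Geometrizing rates of convergence, II. Annals of Statistics 19, 633–667 (1991)
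11. Giné, E., Latała, R., Zinn, J.: Exponential and moment inequalities for U-statistics. High Dimensional Probability II, 13–38 (2000)
12. Goemans, M.X., Williamson, D.P.: Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. Journal of the ACM 42, 1115–1145 (1995)
13. Hoeffding, W.: Probability inequalities for sums of bounded random variables. JASA 58, 13–30 (1963)
14. Ingster, Yu.I., Suslina, I.A.: Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer (2003)
15. Last, G., Penrose, M.: Lectures on the Poisson Process. Cambridge University Press (2017)
16. Loh, P.-L., Nowozin, S.: Faster Hoeffding racing: Bernstein races via jackknife estimates. ALT (2013)
17. Maron, O., Moore, A.W.: Hoeffding races: Accelerating model selection search for classification and function approximation. NIPS, 59–66 (1993)
18. Maurer, A., Pontil, M.: Empirical Bernstein bounds and sample variance penalization. COLT (2009)
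19. Maurer, A., Pontil, M.: Empirical bounds for functions with weak interactions. COLT (2018)
20. Mnih, V., Szepesvári, C., Audibert, J.-Y.: Empirical Bernstein stopping. ICML, 672–679 (2008)
21. Paninski, L.: A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Transactions on Information Theory 54, 4750–4755 (2008)
22. Peel, T., Anthoine, S., Ralaivola, L.: Empirical Bernstein inequalities for U-statistics. NIPS, 1903–1911 (2010)
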